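\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}

\title{A Cover--Hart theorem for every loss function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends the Cover--Hart theorem from the error rate to arbitrary loss functions.
We show that the p-values of the 1-Nearest Neighbour conformal predictor can be calibrated into probabilities whose limiting risk, in all decision problems with $K$ labels at once, is at most $(1+o(1))\ln K$ times the Bayes risk, and that this factor is optimal.
For the log and Brier losses the factor 2 suffices for any $K$.
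Without calibration, the best factor for arbitrary losses is of order $\ln^2K$.
\end{abstract}

\section{Introduction}

The 1-Nearest Neighbour (1-NN) algorithm comes with a famous guarantee:
in the limit of a large training set, it errs at most twice as often as the Bayes rule \cite{CH}.
The guarantee is lost when different mistakes have different costs, and the labels of any fixed number of neighbours cannot restore it.
Suppose that a false alarm costs $1$, a missed event costs $M$, and the event has probability $M^{-1/2}$ for a fraction $M^{-1/2}$ of the objects and probability $0$ for the rest.
The Bayes risk is at most $M^{-1/2}$.
But for large $M$ the nearest neighbours almost never show the event, and a rule that uses only their labels has risk at least about $1$.

A decision maker needs probabilities, and Vovk, Petej, and Fedorova \cite{VPF} proposed a way of extracting them from 1-NN.
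They compute conformal p-values from the distances to the nearest neighbour of each class and then calibrate these p-values.
On the USPS data set this outperformed Platt's algorithm.
Their justification is heuristic and presupposes a nearly optimal conformal predictor.
The 1-NN conformal predictor is not of this kind: its p-values stay noisy however large the training set is.
In this paper we determine how much information they contain.

In the limit, the distances to the $K$ classes behave as independent exponential waiting times (Sect.~\ref{sec:setting}).
Our main result, Theorem~\ref{thm:main} in Sect.~\ref{sec:main}, says that the p-values alone allow us to simulate an object whose joint distribution with the \emph{true} label is at most $\ln K+\ln\ln K+O(1)$ times the data-generating distribution.
The calibrated p-values are therefore within this factor of the Bayes risk for every nonnegative loss function.
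No factor below $\ln K$ is possible.

Next we show that the factor is 2 for loss functions that treat the labels one at a time, which covers the log and Brier losses (Sect.~\ref{sec:two}).
The same calculation bounds the size of the 1-NN conformal prediction sets.
In Sect.~\ref{sec:formula} we prove that calibration is essential:
for fixed formulas turning the distance ratios into probabilities, the optimal factor is of order $\ln^2K$.

Finally, in Sect.~\ref{sec:real} we pass from the limit to real algorithms, which do not need to know the dimension of the data.
In particular, we prove that the algorithm of \cite{VPF} has asymptotic log loss at most twice the conditional entropy of the label.

\subsection*{Comparisons with related work}

Like the Cover--Hart theorem, our results are asymptotic statements about what the nearest neighbours reveal.
A growing number of neighbours gives the factor 1, both for probabilities \cite{Stone} and for conformal prediction \cite{Vovk}.
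We do not obtain rates of convergence, our algorithm for arbitrary losses uses a number of cells exponential in $K$, and we do not cover tangent distance, which is not a metric.
For $K\ge3$ our upper and lower bounds on the optimal factor differ by $\ln\ln K+O(1)$.

The Cover--Hart inequality was extended to metric and squared losses by Cover \cite{Cover}, and to losses built from metrics and negative definite kernels by Gneiting \cite{Gneiting}.
These results keep the nearest label as the prediction and restrict the loss function.
We know of no earlier bound that holds for all loss functions.
Brown and Koplowitz \cite{BK} rescale the distances class by class to correct for wrong class frequencies.
For problems with two actions, Theorem~\ref{thm:two}(a) amounts to this device combined with \cite{CH}.

The exponential limit of nearest-neighbour volumes is standard (see, e.g., \cite{KL}), and waiting times were used for coding, i.e., under the log loss, by Elias \cite{Elias}.
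The form of Theorem~\ref{thm:main} is a multiplicative version of Blackwell's comparison of experiments \cite{Blackwell}, and its proof modifies Thompson's posterior sampling \cite{Thompson}.

Optimal label-conditional prediction sets are described in \cite{VPF,criteria,SLW}.
Wadekar and Soloff \cite{WS} prove finite-sample regret bounds for Grenander calibration of p-values relative to the best monotonic calibrator.
Our benchmark is the Bayes rule, which sees the object itself.

\section{The 1-NN conformal transducer and its idealized version}
\label{sec:setting}

Let $\X$ be a separable metric space with distance $d$, and let $\Y$ be a set of $K\ge2$ labels.
Observations are drawn independently from a probability measure $Q$ on $\X\times\Y$ with marginal $Q_{\X}$ on $\X$.
We write $q_y(x):=Q(y\mid x)$, $q(x):=(q_y(x))_{y\in\Y}$, and $\pi_y:=Q(\X\times\{y\})$, and we assume $\pi_y>0$ for all $y$.
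Set $H_n:=1+1/2+\dots+1/n$; this is the mean of the maximum of $n$ independent standard exponential variables.

As in \cite{VPF}, the \emph{conformity score} of the $i$th observation in a finite sequence is
\begin{equation}\label{eq:score}
  \alpha_i:=\frac{\min_{j:\,y_j\ne y_i}d(x_i,x_j)}{\min_{j\ne i:\,y_j=y_i}d(x_i,x_j)}
\end{equation}
(with $\min\emptyset:=\infty$, and undefined ratios set to 1).
Given a training sequence of length $l$, a test object $x$, and a label $y$, append $(x,y)$ to the sequence and consider the observations labelled $y$.
The \emph{p-value} $p_l^y$ is the fraction of them whose score is below that of $(x,y)$, plus $\tau$ times the fraction whose score equals it.
Here $\tau$ is uniform on $[0,1]$ and is drawn afresh for each test object.
The \emph{prediction set} at significance level $\epsilon\in(0,1)$ is $\Gamma_l^\epsilon:=\{y\mid p_l^y>\epsilon\}$.
These p-values are \emph{valid}: given that the true label is $y$, $p_l^y$ is exactly uniform on $[0,1]$ (\cite{VGS}, Chap.~4).

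We call $Q$ \emph{regular} if there is $D>0$ such that, for $Q_{\X}$-almost all $x$, there is $\rho(x)\in(0,\infty)$ with
\begin{equation}\label{eq:regular}
  \lim_{r\downarrow0}r^{-D}Q\bigl(\{x'\mid d(x,x')\le r\}\times\{y\}\bigr)=\rho(x)q_y(x)
  \qquad\text{for all }y.
\end{equation}
By the Lebesgue differentiation theorem, this holds whenever the objects have a density on $\mathbb R^D$ or on a smooth $D$-dimensional submanifold of a Euclidean space.
No smoothness of $q$ is required.

\subsection*{The idealized transducer}

Let $(X,Y)\sim Q$, and let $\xi_y$, $y\in\Y$, be standard exponential variables independent of each other and of $(X,Y)$.
Define
\[
  T_y:=\frac{\xi_y}{q_y(X)}\in(0,\infty],
  \qquad
  S_y:=\frac{\min_{z\ne y}T_z}{T_y}\in[0,\infty].
\]
We will see in Sect.~\ref{sec:real} that, for regular $Q$, $S_y$ is the limit in distribution of the $D$th power of the score of $(X,y)$.
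The vector $S$ determines the vector $T$ up to a common factor:
the largest $S_y$ marks the smallest $T_y$, and for the other labels $S_y=\min_zT_z/T_y$.
Since $\min_{z\ne y}T_z$ is exponential with rate $1-q_y$, where $q_y=q_y(X)$,
\begin{equation}\label{eq:law}
  \Prob(S_y\le s\mid X)=\frac{s(1-q_y)}{q_y+s(1-q_y)},\qquad 0<s<\infty.
\end{equation}
Also, $S_y=0$ if and only if $q_y=0$, and $S_y=\infty$ if and only if $q_y=1$.

Set $G_y(s):=\Prob(S_y\le s\mid Y=y)$ and $\gamma_y:=\Prob(S_y<\infty\mid Y=y)$.
The \emph{idealized p-value} is $p^y:=G_y(S_y)$ if $S_y<\infty$ and $p^y:=\gamma_y+\tau(1-\gamma_y)$ otherwise.
The idealized prediction set is $\Gamma^\epsilon:=\{y\mid p^y>\epsilon\}$.
By \eqref{eq:law}, $G_y$ is continuous on $[0,\infty)$, and it is strictly increasing unless $q_y(X)\in\{0,1\}$ almost surely.
In either case $p^y$ determines $S_y$ almost surely and has no atoms in $(0,1]$.
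So predicting $Y$ from the vector $p$ of p-values is the same as predicting it from $S$.

\subsection*{Criteria of efficiency}

A \emph{decision problem} consists of a compact metric space $\mathbf A$ of actions and a continuous loss function $\lambda:\mathbf A\times\Y\to[0,\infty]$.
For $u\in[0,\infty)^{\Y}$ put
\[
  V(u):=\min_{a\in\mathbf A}\sum_yu_y\lambda(a,y),\qquad 0\cdot\infty:=0,
\]
and call a minimizer a \emph{best response} to $u$.
The \emph{risk} $R(P)$ of a probabilistic prediction $P$ is the expected loss of a best response to $P$, chosen in any measurable way.
The \emph{Bayes risk} is $R^*:=\Expect V(q(X))$.
For the \emph{log loss} $-\ln a_y$ and the \emph{Brier loss} $\sum_z(1_{\{z=y\}}-a_z)^2$, the actions are probability vectors and the best response to $P$ is $P$ itself.

Prediction sets will be evaluated by their \emph{observed excess}, the number of false labels they contain \cite{VPF}.

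\section{Optimal idealized calibration for arbitrary loss functions}
\label{sec:main}

The \emph{jointly calibrated} prediction is the conditional distribution of the label given all the p-values, $\bar P:=\Expect(q(X)\mid S)$.
It does not depend on the decision problem.
Set
\[
  c_K:=\ln K+\ln(2+\ln K)+3.
\]

\begin{theorem}\label{thm:main}
  \textup{(a)}
  For any $Q$, there is a Markov kernel generating from $S$ a random object $X'$ such that
  \begin{equation}\label{eq:domination}
    \Prob(X'\in E,\ Y=y)\le c_K\,Q(E\times\{y\})
  \end{equation}
  for all measurable $E\subseteq\X$ and all $y\in\Y$.
  Consequently, $R(\bar P)\le c_KR^*$ in every decision problem.

  \textup{(b)}
  For any $c<1+H_{K-1}$, there are a regular $Q$ and a decision problem with $K$ actions in which every rule based on $S$ has expected loss greater than $cR^*$.
\end{theorem}

\begin{proof}
We start with (a).
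The vector $S$ reveals the set of labels for which $q_y(X)>0$.
We may therefore split $\X$ according to this set and treat the parts separately, generating $X'$ in the part that contains $X$.
If the set has one element, we draw $X'$ from $Q_{\X}$ conditioned on that part, and \eqref{eq:domination} holds with constant 1.
Otherwise we discard the labels of probability zero.
As $c_K$ increases with $K$, we may assume that $q_y(x)>0$ for all $x$ and $y$.

For $t\in(0,\infty)^{\Y}$ define
\[
  F_x(t):=(K-2)!\,\frac{\prod_zq_z(x)}{\langle q(x),t\rangle^{K-1}},
  \qquad
  F(t):=\int F_x(t)\,Q_{\X}(\mathrm dx),
  \qquad
  r_y(x,t):=\frac{q_y(x)}{\langle q(x),t\rangle}.
\]
Writing $\partial_y$ for $\partial/\partial t_y$, we have
\begin{equation}\label{eq:logder}
  -\partial_y\ln F_x(t)=(K-1)\,r_y(x,t).
\end{equation}
Since $\langle q(x),t\rangle\ge\min_zt_z$, all integrals of $F_x(t)$ over $x$ can be differentiated under the integral sign.

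The probability measure $\nu_t(\mathrm dx):=F_x(t)Q_{\X}(\mathrm dx)/F(t)$ is a reweighted posterior distribution of the object.
We will sample from it after removing the objects that give some label too little probability.
Let
\[
  U_y(x',t):=\nu_t\{x\mid r_y(x,t)\le r_y(x',t)\},
  \qquad
  \eta:=\frac1{K(2+\ln K)}.
\]
Under $\nu_t$, $U_y(\cdot,t)$ is a p-value, so $\nu_t\{U_y<\eta\}\le\eta$.
Let $\kappa(\cdot\mid t)$ be $\nu_t$ conditioned on the event that $U_y\ge\eta$ for all $y$.
This event has probability at least $1-K\eta$, and so, for each $y$,
\begin{equation}\label{eq:kappa}
  \kappa(E\mid t)\le\frac1{1-K\eta}\int_E1_{\{U_y(x',t)\ge\eta\}}\frac{F_{x'}(t)}{F(t)}\,Q_{\X}(\mathrm dx').
\end{equation}
Multiplying $t$ by a positive constant changes neither $\nu_t$ nor $U_y$.
Hence $\kappa(\cdot\mid T)$ is a function of $S$, and we generate $X'$ from it.

Fix $y$, choose any $z_0\ne y$, and let $\mathbf T:=\{t\in(0,\infty)^{\Y}\mid t_{z_0}=1\}$, with the $(K-1)$-dimensional Lebesgue measure.
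Given $X=x$, the vector $T/T_{z_0}$ has density
\[
  f_x(t)=\int_0^\infty s^{K-1}e^{-s\langle q(x),t\rangle}\prod_zq_z(x)\dd s
  =(K-1)!\,\frac{\prod_zq_z(x)}{\langle q(x),t\rangle^K}
\]
on $\mathbf T$.
Thus
\begin{equation}\label{eq:density}
  q_y(x)f_x(t)=-\partial_yF_x(t).
\end{equation}
Since $Y$ and $T$ are independent given $X$, \eqref{eq:density} and \eqref{eq:kappa} give
\begin{multline}\label{eq:fubini}
  \Prob(X'\in E,\ Y=y)
  =\int_{\mathbf T}(-\partial_yF)\,\kappa(E\mid t)\dd t\\
  \le\frac1{1-K\eta}\int_E\left(\int_{\mathbf T}1_{\{U_y(x',t)\ge\eta\}}F_{x'}\cdot(-\partial_y\ln F)\dd t\right)Q_{\X}(\mathrm dx').
\end{multline}

To bound the inner integral, fix $x'$ and all coordinates of $t$ except $t_y$.
Because
\[
  \frac1{r_y(x,t)}=t_y+\sum_{z\ne y}\frac{q_z(x)}{q_y(x)}\,t_z,
\]
the set $L:=\{x\mid r_y(x,t)\le r_y(x',t)\}$ does not depend on $t_y$.
If $Q_{\X}(L)=0$, the integrand vanishes on this line.
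Otherwise $U:=U_y(x',t)=\int_LF_x\,Q_{\X}(\mathrm dx)/F$ is a positive smooth function of $t_y$.
Let $\bar r$ be the mean of $r_y(\cdot,t)$ under $\nu_t$, and $\bar r_L$ its conditional mean given $L$.
By \eqref{eq:logder},
\[
  -\partial_y\ln F=(K-1)\bar r,
  \qquad
  \partial_y\ln U=(K-1)(\bar r-\bar r_L).
\]
The definition of $L$ implies $\bar r_L\le\bar r$ and $\bar r_L\le r_y(x',t)$.
Hence $U$ is nondecreasing in $t_y$, and
\[
  -\partial_y\ln F\le-\partial_y\ln F_{x'}+\partial_y\ln U.
\]
As $t_y$ runs from $0$ to $\infty$, $F_{x'}$ decreases from the finite value $F^0:=\int_0^\infty(-\partial_yF_{x'})\dd t_y$ to $0$.
The total increase of $\ln U$ over the range where $U\ge\eta$ is at most $\ln(1/\eta)$.
Therefore,
\[
  \int_0^\infty1_{\{U\ge\eta\}}F_{x'}\cdot(-\partial_y\ln F)\dd t_y
  \le F^0+F^0\ln\frac1\eta.
\]
By \eqref{eq:density}, the integral of $F^0$ over the remaining coordinates is $q_y(x')$.
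Substituting into \eqref{eq:fubini}, we obtain \eqref{eq:domination} with the constant
\[
  \frac{1+\ln(1/\eta)}{1-K\eta}
  =2+\ln K+\ln(2+\ln K)+\frac{\ln(2+\ln K)}{1+\ln K}
  \le c_K.
\]

Now take any decision problem, and let $a^*(x)$ be a best response to $q(x)$.
By \eqref{eq:domination}, $\Expect\lambda(a^*(X'),Y)\le c_KR^*$.
The action $a^*(X')$ is a randomized rule based on $S$, and a best response to $\bar P$ is optimal among such rules.
This proves (a).

For (b), let $X$ be uniform on $[0,1]$, and cut $[0,1]$ into $K$ equal intervals indexed by the labels.
On interval $j$, let label $j$ have probability $\delta/(K-1+\delta)$ and every other label $1/(K-1+\delta)$, where $0<\delta<1$.
The task is to name a label that will not occur: $\mathbf A:=\Y$ and $\lambda(a,y):=1_{\{a=y\}}$.
Then $R^*=\delta/(K-1+\delta)$.
Given the whole vector $T$, the posterior probability of interval $j$ is proportional to $\exp((1-\delta)T_j/(K-1+\delta))$, so the best action is the label with the largest $T_j$.
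This is the rare label with probability $\Expect e^{-\delta M}$, where $M$ is the maximum of $K-1$ standard exponential variables.
The ratio of the expected loss to $R^*$ is
\[
  \Expect e^{-\delta M}+\Expect\frac{1-e^{-\delta M}}{\delta},
\]
which tends to $1+H_{K-1}$ as $\delta\to0$.
\end{proof}

\section{Log loss, Brier loss, and observed excess}
\label{sec:two}

In this section each p-value is calibrated separately, as in \cite{VPF}.
We consider two estimates of the probability of label $y$,
\[
  \hat P_y:=\frac{S_y}{1+S_y}
  \qquad\text{and}\qquad
  \tilde P_y:=\Expect(q_y(X)\mid S_y),
\]
with $\hat P_y:=1$ when $S_y=\infty$.
They need not sum to 1 over $y$.

\begin{theorem}\label{thm:two}
  Let $Q$ and $K$ be arbitrary.

  \textup{(a)}
  If the loss depends on the label only through $1_{\{Y=y\}}$, a best response to the probability $\hat P_y$, or to $\tilde P_y$, has expected loss at most $2R^*$.

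  \textup{(b)}
  Each of the vectors $\hat P$ and $\tilde P$ has log risk at most $2R^*$ after division by the sum of its components, and Brier risk at most $2R^*$ after Euclidean projection onto the probability simplex.

  \textup{(c)}
  Let $0\le\epsilon'<\epsilon<1$.
  If $\Gamma'$ is any, possibly randomized, set-valued function of $X$ with $\Prob(y\notin\Gamma'\mid Y=y)\le\epsilon'$ for all $y$, then
  \[
    \Expect\bigl|\Gamma^\epsilon\setminus\{Y\}\bigr|
    \le\frac{\epsilon}{\epsilon-\epsilon'}\,\Expect\bigl|\Gamma'\setminus\{Y\}\bigr|.
  \]
\end{theorem}

For $K=2$, part (a) covers all decision problems, and Theorem~\ref{thm:main}(b) shows that its factor 2 is optimal.
Part (c) says, in particular, that 1-NN at significance level $\epsilon$ outputs at most twice as many false labels as the best label-conditional predictor at level $\epsilon/2$.

\begin{proof}
In (a) it suffices to consider $\hat P_y$, since a best response to $\tilde P_y$ is optimal among the rules based on $S_y$.
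Condition on $X$ and write $q:=q_y(X)$.
If $q\in\{0,1\}$, then $\hat P_y=q$.
Otherwise, by \eqref{eq:law}, $W:=S_y(1-q)/q$ has density $(1+w)^{-2}$ on $(0,\infty)$.
Write the loss as $\lambda(a,1_{\{Y=y\}})$, and set
\[
  \psi(w):=\min_a\bigl(wq\lambda(a,1)+(1-q)\lambda(a,0)\bigr).
\]
The conditional Bayes risk is $\psi(1)$, which we may assume finite, and $\psi$ is then finite and concave on $(0,\infty)$.
A best response $\hat a$ to $\hat P_y$ attains $\psi(W)$.
At points of differentiability, $q\lambda(\hat a,1)=\psi'(W)$ and $(1-q)\lambda(\hat a,0)=\psi(W)-W\psi'(W)$.
So the conditional expected loss is the integral over $(0,\infty)$ of
\[
  \frac{\psi(w)+(1-w)\psi'(w)}{(1+w)^2}
  =\frac{4\psi(w)}{(1+w)^3}+\left(\frac{(1-w)\psi(w)}{(1+w)^2}\right)'.
\]
The function being differentiated is nonnegative for $w<1$ and nonpositive for $w>1$.
Its derivative therefore has a nonpositive integral over every interval $[w_0,w_1]$ with $0<w_0<1<w_1$.
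In the other term, bound $\psi(w)$ by using an action that attains $\psi(1)$.
Since $4(1+w)^{-3}$ and $4w(1+w)^{-3}$ both integrate to 2, the result is at most $2\psi(1)$.

For the log loss in (b), apply (a) to each label with $\mathbf A:=[0,1]$ and
\begin{equation}\label{eq:poisson}
  \lambda(a,1):=a-1-\ln a,\qquad\lambda(a,0):=a.
\end{equation}
The best response to a probability $q$ is $a=q$, with expected loss $-q\ln q$.
So the Bayes risks of these $K$ problems add up to the Bayes log risk.
It remains to notice that
\begin{equation}\label{eq:normalize}
  -\ln\frac{a_Y}{\sum_ya_y}\le-\ln a_Y+\sum_ya_y-1=\sum_y\lambda(a_y,1_{\{Y=y\}}).
\end{equation}
The Brier loss is already a sum over the labels, and projecting onto the simplex does not increase the distance to any of its vertices.

For (c), fix $y$ and set $\beta:=\Prob(y\in\Gamma^\epsilon,Y\ne y)$ and $\beta':=\Prob(y\in\Gamma',Y\ne y)$.
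If $\epsilon\ge\gamma_y$, then $y\in\Gamma^\epsilon$ implies $q_y(X)=1$, and so $\beta=0$.
Otherwise there is $s\in(0,\infty)$ with $G_y(s)=\epsilon$, and $y\in\Gamma^\epsilon$ if and only if $S_y>s$.
By \eqref{eq:law},
\[
  \pi_y\epsilon=s\beta=\Expect\frac{q_y\cdot s(1-q_y)}{q_y+s(1-q_y)}
  \le\Expect\min\bigl(q_y,s(1-q_y)\bigr)
  \le\pi_y\epsilon'+s\beta'.
\]
Dividing by $s=\pi_y\epsilon/\beta$ gives $\beta\le\beta\epsilon'/\epsilon+\beta'$.
Now sum over $y$.
\end{proof}

\section{Probabilistic prediction without calibration}
\label{sec:formula}

The prediction $\bar P$ depends on $Q$, and this dependence has to be learned.
Let us see what can be achieved without it.
A \emph{formula} is a measurable map $\Phi$ from the values of $S$ to probability vectors, the same for all $Q$.
The natural formula is $\Phi_y\propto1/T_y$, which weights each class by the $(-D)$th power of the distance to its nearest representative.

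\begin{theorem}\label{thm:formula}
  \textup{(a)}
  The formula $\Phi_y\propto1/T_y$ satisfies $R(\Phi)\le(H_K+2)^2R^*$ for every $Q$ and every decision problem.

  \textup{(b)}
  There is an absolute constant $c>0$ such that, for all sufficiently large $K$ and every formula $\Phi$, there are a regular $Q$ and a decision problem with $0<R^*<\infty$ and $R(\Phi)\ge c\,(\ln K)^2R^*$.
\end{theorem}

\begin{proof}
For (a), condition on $X$ and discard the labels with $q_y=0$.
We may assume that at least two labels remain, denote their number again by $K$, and assume $V(q)<\infty$.
Let $\xi_{(1)}<\dots<\xi_{(K)}$ be the order statistics of the $\xi_y$.
Put $b:=\xi_{(2)}$ and $M:=\xi_{(K)}$, and let $j$ be the label with $\xi_j=\xi_{(1)}$.
Given $j$ and $(\xi_y)_{y\ne j}$, the density of $\xi_j$ on $(0,b)$ is at most $1/(1-e^{-b})\le(1+b)/b$.

The function
\[
  \psi(s):=\min_a\Bigl(q_j\lambda(a,j)+s\sum_{y\ne j}q_y\lambda(a,y)/\xi_y\Bigr)
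\]
is nonnegative, nondecreasing, and concave.
A best response $\hat a$ to $\Phi$ attains $\psi(\xi_j)$.
Hence $q_j\lambda(\hat a,j)\le\psi(b)$ and, almost surely, $\sum_{y\ne j}q_y\lambda(\hat a,y)\le M\psi'(\xi_j)$.
Integrate over $\xi_j$, and then bound $\psi(b)$ by using a best response $a^*$ to $q$.
The conditional expected loss is at most
\[
  \psi(b)\Bigl(1+M\frac{1+b}{b}\Bigr)
  \le\sum_yq_y\lambda(a^*,y)\Bigl(1+M+\frac{M}{\max(\xi_y,b)}\Bigr).
\]

The spacings of the order statistics are independent and exponential with rates $K,K-1,\dots,1$.
So $M-\xi_{(i)}$ is independent of $\xi_{(i)}$, and $K\xi_{(i)}$ dominates a sum of $i$ standard exponential variables.
For $i\ge2$ this gives $\Expect(M/\xi_{(i)})\le1+H_KK/(i-1)$.
Averaging over the rank of $\xi_y$, we obtain $\Expect(M/\max(\xi_y,b))\le1+H_K(1+H_K)$.
The expected loss is therefore at most $(2+2H_K+H_K^2)V(q)$, which proves (a).

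For (b), we find a range of waiting times to which $\Phi$ gives little probability, and hide some frequent labels in it.
As $S$ is unchanged when $T$ is rescaled, we may use rates that do not sum to 1.
All limits are as $K\to\infty$ and are uniform in $\Phi$.

First let all $T_y$ have rate 1.
Let $J\sim\frac15\log_2K$ be the number of powers of two $t$ in $[K^{-1/5},1/4]$.
The sets $B_t:=\{y\mid t<T_y\le2t\}$ are disjoint, so we can fix one such $t$ with $\Expect\sum_{y\in B_t}\Phi_y\le1/J$.
With probability at least $3/4$, this sum is at most $4/J$.
The size of $B_t$ is binomial with mean at least $0.6Kt\to\infty$, and so it is at least $Kt/2$ with probability $1-o(1)$.
Call a label $y\in B_t$ \emph{cheap} if $\Phi_y\le\theta:=16/(JKt)$.
When both events occur, fewer than $Kt/4$ labels in $B_t$ fail to be cheap.
Thus
\begin{equation}\label{eq:cheap}
  \Prob(\text{there are at least $Kt/4$ cheap labels})\ge3/4-o(1).
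\end{equation}

Now declare each label \emph{heavy} independently with probability $\delta:=K^{-3/4}$.
Give the heavy labels the rate $\beta:=(\ln K)/(16t)\in[1,K^{1/5}\ln K]$, and keep the rate 1 for the others.
The $T_y$ are still independent.
The $\chi^2$-divergence of the new distribution of $T_y$ from the old one is $\delta^2(\beta^2/(2\beta-1)-1)\le\delta^2\beta$.
For the whole vector it is at most $(1+\delta^2\beta)^K-1\to0$, so \eqref{eq:cheap} remains true.

Given $T$, the labels are heavy independently.
For $y\in B_t$ the conditional probability of being heavy is at least
\[
  \frac{\delta\beta e^{-2\beta t}}{1+\delta\beta}\ge\frac12\,\delta\beta K^{-1/8}.
\]
Multiplied by $Kt/4$, this equals $K^{1/8}(\ln K)/128\to\infty$.
So some cheap label is heavy with probability at least $3/4-o(1)$.
Since $\delta\beta\to0$, the sum of all rates is at most $2K$ with probability $1-o(1)$.
We can therefore fix a set $\Y'$ of heavy labels such that the sum of the rates is at most $2K$ and, with probability at least $1/2$, $\min_{y\in\Y'}\Phi_y\le\theta$.

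Let $X$ be uniform on $[0,1]$, and let $q$ be constant and proportional to these rates.
One action has loss 1 whatever the label, and so $R^*\le1$.
For each $y\in\Y'$ there is also an action with loss $1/(2\theta)$ if the label is $y$ and loss 0 otherwise.
Clearly $R^*>0$.
With probability at least $1/2$, every best response to $\Phi$ is an action of the second kind.
The true expected loss of such an action is at least
\[
  \frac{\beta}{2K}\cdot\frac1{2\theta}=\frac{J\ln K}{1024}.\qedhere
\]
\end{proof}

\begin{remark}
The gap between Theorems~\ref{thm:main} and~\ref{thm:formula} arises because $1/\xi_y$ has infinite mean.
With the second nearest neighbour of each class, $\xi_y$ becomes a sum of two exponential variables.
The natural formula then has factor at most $\Expect(\max_z\xi_z/\xi_y)\le1+2H_K$.
\end{remark}

\section{Calibration of real p-values}
\label{sec:real}

We now return to the p-values $p_l=(p_l^y)_{y\in\Y}$ computed from \eqref{eq:score}.
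Algorithm~\ref{alg:joint} calibrates them jointly.

\begin{algorithm}[bt]
  \caption{Jointly calibrated 1-NN predictor}
  \label{alg:joint}
  \begin{algorithmic}
    \renewcommand{\algorithmicrequire}{\textbf{Input:}}
    \renewcommand{\algorithmicensure}{\textbf{Output:}}
    \REQUIRE $l$ training observations, $k$ labelled calibration observations
    \REQUIRE a power of two $m$, a test object $x$
    \ENSURE a probability vector $P$
    \STATE partition $[0,1]^{\Y}$ into $m^K$ equal cubes
    \STATE compute the vector $p_l$ for $x$ and for each calibration object
    \STATE keep the calibration observations whose vector is in the same cube as that of $x$
    \STATE let $P$ be the empirical distribution of their labels (uniform if there are none)
  \end{algorithmic}
\end{algorithm}

The algorithm of \cite{VPF} calibrates the p-values separately and needs no calibration labels.
As in the experiments of that paper, a sequence of $k$ test objects serves as its own calibration sequence.
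For each $y$, let $\hat C_y$ be the empirical distribution function of their p-values $p_l^y$.
Let $g_y$ be Grenander's estimator \cite{Grenander}, the left derivative of the least concave majorant of $\hat C_y$.
The calibrated value for a test object is
\begin{equation}\label{eq:grenander}
  P'_y:=\min\bigl(1,\hat\pi_y/g_y(p_l^y)\bigr),
  \qquad
  \hat\pi_y:=\frac{l_y+1}{l+K},
\end{equation}
where $l_y$ is the number of training labels equal to $y$.
The class frequency is the second of the two normalizing constants suggested in \cite{VPF}.
We have smoothed it and truncated the ratio at 1.

In the following theorem, expectations are also taken over the training and calibration sequences.

\begin{theorem}\label{thm:real}
  Let $Q$ be regular, and let $l,k\to\infty$.

  \textup{(a)}
  If $m\to\infty$ and $m^K/k\to0$, Algorithm~\ref{alg:joint} satisfies $\limsup R(P)\le c_KR^*$ in every decision problem with a bounded loss function.

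  \textup{(b)}
  The vector \eqref{eq:grenander} divided by the sum of its components satisfies $\limsup R\le2R^*$ for the log loss.
  Its Euclidean projection onto the simplex satisfies the same bound for the Brier loss.

  \textup{(c)}
  The expected observed excess of $\Gamma_l^\epsilon$ converges to that of $\Gamma^\epsilon$, which is bounded in Theorem~\ref{thm:two}\textup{(c)}.
\end{theorem}

The proof relies on the following lemma.

\begin{lemma}\label{lem:limit}
  Let $Q$ be regular, and let $(X,Y)$ be a test observation.
  As $l\to\infty$, $(p_l,Y)$ converges in distribution to $(p,Y)$, and $p_l^y\to0$ in probability on the event $q_y(X)=0$.
  As $l,k\to\infty$, $\hat C_y(u)\to C_y(u):=\Prob(p^y\le u)$ in probability for each $u\in(0,1)$.
\end{lemma}

\begin{proof}
Let $d_y(x)$ be the distance from $x$ to the nearest training object labelled $y$.
Take distinct $x,x'$ satisfying \eqref{eq:regular} and $u,u'\in[0,\infty)^{\Y}$.
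Small balls around $x$ and $x'$ are disjoint.
So the probability that $l\rho(x)d_y(x)^D>u_y$ and $l\rho(x')d_y(x')^D>u'_y$ for all $y$ is
\[
  \left(1-\frac{\langle q(x),u\rangle+\langle q(x'),u'\rangle+o(1)}{l}\right)^l
  \to e^{-\langle q(x),u\rangle-\langle q(x'),u'\rangle}.
\]
By \eqref{eq:regular}, $Q_{\X}$ has no atoms.
Put $S_{l,y}(x):=(\min_{z\ne y}d_z(x)/d_y(x))^D$, the $D$th power of the score of $(x,y)$.
We have shown that, conditionally on almost any two independent test observations, their vectors $S_l$ converge in distribution to independent vectors distributed as $S$ given the corresponding objects.

We also need a stability property.
Adding an independent random object with label $y$ changes the score of a given observation labelled $y$ only if the new object becomes its nearest neighbour within the class.
The probability of this tends to 0, because the distance to that neighbour tends to 0 and $Q_{\X}$ has no atoms.

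Apply these two facts to pairs of training observations labelled $y$.
For each $s<\infty$, the fraction of the training observations with $y_i=y$ and $\alpha_i^D\le s$ has mean tending to $\pi_yG_y(s)$ and variance tending to 0.
Appending $(X,y)$ changes a vanishing fraction of their scores.
On the event $q_y(X)<1$ the variable $S_{l,y}(X)$ is bounded in probability, and $G_y$ is continuous, so
\begin{equation}\label{eq:plimit}
  p_l^y-G_y(S_{l,y}(X))\to0\quad\text{in probability on }\{q_y(X)<1\}.
\end{equation}
This proves the claim about the event $q_y(X)=0$, and it proves the convergence of $(p_l,Y)$ on the event $\max_yq_y(X)<1$.

On the event $q_y(X)=1$, we have $Y=y$ and the other p-values tend to 0.
The distribution of $p_l^y$ on this event is its distribution on $\{Y=y\}$ minus its distribution on $\{Y=y,\ q_y(X)<1\}$.
The former is uniform with total mass $\pi_y$, exactly as for $p^y$, and the latter converges by \eqref{eq:plimit}.
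Hence $(p_l,Y)$ converges in distribution to $(p,Y)$.

For the last claim, decompose $\hat C_y(u)$ in the same way.
It is the contribution of the test observations with $q_y<1$, plus that of the observations labelled $y$, minus that of the observations with both properties.
The first and third terms converge in probability to their idealized means, by \eqref{eq:plimit} and the asymptotic independence of pairs.
For the second term, take two test observations labelled $y$.
By stability, their p-values change by $o(1)$ in probability if both are computed in the training sequence extended by both observations.
By exchangeability, their two scores are then a sample without replacement from the scores of class $y$, whose number tends to infinity.
With replacement, the two p-values would be independent and uniform.
So the second term has mean $\pi_yu$ and vanishing variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
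Part (c) is immediate from the lemma, as $p^y$ has no atom at $\epsilon$.

For (a), let $\lambda\le L$, and let $P^\circ$ be the conditional distribution of $Y$ given the training sequence and the cube containing $p_l$.
Then
\[
  R(P)\le\Expect V(P^\circ)+L\Expect\|P-P^\circ\|_1.
\]
Condition on the training sequence.
A cube of probability $w$ contains a binomial number $N$ of calibration vectors, and in this cube the expected $\ell_1$-error is at most $2\Expect\sqrt{K/(N+1)}\le2\sqrt{K/(kw)}$.
Multiplying by $w$ and summing over the cubes gives $\Expect\|P-P^\circ\|_1\le2\sqrt{Km^K/k}\to0$.

Fix a power of two $m_0$.
Once $m\ge m_0$, the concavity and homogeneity of $V$ give
\[
  \Expect V(P^\circ)\le\sum_IV\bigl((\Prob(p_l\in I,\ Y=y))_{y\in\Y}\bigr),
\]
where $I$ ranges over the $m_0^K$ coarser cubes.
The function $V$ is continuous, and no $p^y$ has an atom in $(0,1]$.
By the lemma, the right-hand side converges to the same expression with $p$ in place of $p_l$.
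As $m_0\to\infty$, that expression tends to $\Expect V(\bar P)=R(\bar P)$ by the martingale convergence theorem.
Now apply Theorem~\ref{thm:main}.

For (b), fix $y$ and write $\tilde P_y=h(p^y)$, so that $h(0)=0$ and $h=1$ on $(\gamma_y,1]$.
By \eqref{eq:law}, the density of $S_y$ given $q_y=q\in(0,1)$ is $q(1-q)/(q+s(1-q))^2$.
This family has monotone likelihood ratio, and so $h$ can be taken nondecreasing, and positive on $(0,1)$.
Since $p^y$ is uniform given $Y=y$, we have $h(u)\dd C_y(u)=\pi_y\dd u$ on $(0,1)$.
Thus $C_y$ is continuous and concave on $[0,1]$, with derivative $\pi_y/h$ almost everywhere.

The lemma and monotonicity imply that $\sup_u(\hat C_y(u)-C_y(u))^+\to0$ in probability.
The least concave majorant of $\hat C_y$ lies between $\hat C_y$ and $C_y$ plus this supremum, so it converges to $C_y$ on $(0,1)$.
By concavity, $g_y(u)\to\pi_y/h(u)$ in probability at every continuity point $u\in(0,1)$ of $h$.
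Both functions are monotonic, and on the event $q_y(X)>0$ the limiting p-value has no atoms.
Hence $P'_y-h(p_l^y)\to0$ in probability on that event.

The event $q_y(X)=0$ needs a separate argument.
For $M>0$, the set $\{g_y\le M\}$ is empty or an interval $(u_0,1]$, and the majorant equals $\hat C_y$ at $u_0$.
For any $\delta>0$, the fraction of the test p-values in this interval that do not exceed $\delta$ is therefore at most $M\delta$.
The test objects are exchangeable, so
\[
  \Prob\bigl(p_l^y\le\delta,\ g_y(p_l^y)\le M\bigr)\le M\delta.
\]
On the event $q_y(X)=0$ we have $p_l^y\to0$, and hence $g_y(p_l^y)\to\infty$ and $P'_y\to0$ in probability.
Combining the two events, $(P'_y,Y)$ converges in distribution to $(\tilde P_y,Y)$.

This settles the Brier loss, by Theorem~\ref{thm:two}(a) and bounded convergence.
For the log loss we also need uniform integrability, and it is supplied by conformal validity.
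Any nonincreasing density on $[0,1]$ satisfies $g_y(u)\le1/u$, so
\[
  -\ln P'_y\le\ln(1/\hat\pi_y)+\ln(1/p_l^y).
\]
Given $Y=y$, $p_l^y$ is uniform, and $\Expect(1/\hat\pi_y)\le(l+K)/((l+1)\pi_y)$.
The right-hand side thus has bounded second moment given $Y=y$.
Consequently, the expected loss \eqref{eq:poisson} of $P'_y$ converges to that of $\tilde P_y$.
It remains to sum over $y$ and apply \eqref{eq:normalize} and Theorem~\ref{thm:two}(a).
\end{proof}

\begin{remark}
If ranks are used in place of p-values, Theorem~\ref{thm:real}(a) holds for \emph{every} $Q$ with objects in a Euclidean space.
Sort the training observations by distance from the test object, breaking ties at random, and let $N_y$ be the position of the first label $y$.
In Algorithm~\ref{alg:joint}, replace the cubes by the values of $(\min(N_y,m))_{y\in\Y}$.
For each fixed $i$, the value of $q$ at the $i$th nearest neighbour converges in $L^1$ to $q(X)$ (\cite{Stone}; \cite{DGL}, Chap.~5).
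So in the limit the sorted labels are independent draws from $q(X)$.
If $\sigma_1<\sigma_2<\cdots$ are the points of an independent unit-rate Poisson process and $\sigma_\infty:=\infty$, the limiting vector $(\sigma_{N_y})_{y\in\Y}$ is distributed as $T$ given $(X,Y)$.
Hence $S$ can be simulated from the ranks, and the proof of part (a) applies without change.
\end{remark}

\end{document}
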